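\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\P}{\mathbb{P}}

\title{Limits of monotone bounds on aggregate expert error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Avital enclose the optimal error of aggregating $n$ conditionally independent binary experts between short closed formulas, and ask whether computational hardness explains the remaining gaps. We answer this, without complexity assumptions, for \emph{monotone programs}. Each step of such a program is an arbitrary nondecreasing function of one expert's error rates or of two earlier steps; the upper and lower bounds of Kontorovich and Avital are all of this kind.

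Let the prior be unbiased, let the experts be no worse than chance and have error rates at least $e^{-W}$, and suppose the optimal error is wanted within a factor $e^g$, where $g\ge1$. When $W/g$ is superpolynomial in $n$ and at most $2^{n^{o(1)}}$, the least number of steps is $(W/g)^{1\pm o(1)}$. When $W/g\ge n^n$, and in particular when the factor may depend on $n$ alone, $2^{\Omega(\sqrt n/\log n)}$ steps are needed. In that case a monotone formula, which cannot reuse intermediate values, needs length $2^{\Omega(n/\log^2n)}$, while $O(n2^n)$ suffices for a factor $2^n$. The lower bounds hold already for symmetric experts.
\end{abstract}

\section{Introduction}

A hidden bit $Y$ equals $1$ with probability $\theta\in(0,1)$. Each member of a committee of $n$ experts casts a vote $X_i\in\{0,1\}$. The votes are independent given $Y$, with sensitivities and specificities
\[
\psi_i=\P(X_i=1\mid Y=1),\qquad \eta_i=\P(X_i=0\mid Y=0).
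\]
Write $\bar t=1-t$, and let $\Ber(p)$ be the product of Bernoulli measures with parameters $p_i$. The best rule for recovering $Y$ from the votes errs with probability
\begin{equation}\label{eq:E}
E=\sum_{x\in\{0,1\}^n}\min\left\{\theta\Ber(\psi)(x),\ \bar\theta\Ber(\bar\eta)(x)\right\};
\end{equation}
see \citet[Theorem 1]{KA}. That paper bounds this sum of $2^n$ terms from both sides by formulas of length $O(n)$. Its own examples show that, for error rates near $\varepsilon$, the bounds can miss $E$ by a power of $1/\varepsilon$. Its authors ask how much of this loss is forced by computational hardness.

We determine how far the power can be lowered by a longer computation that, like theirs, is monotone at every step. With $s$ steps the best ratio, for small enough $\varepsilon$, is
\[
(1/\varepsilon)^{\kappa},\qquad \kappa=s^{-1\pm o(1)},
\]
provided that $\theta=1/2$ and that $s$ is superpolynomial in $n$ and at most $2^{n^{o(1)}}$. Removing the power altogether takes a monotone formula of length $2^{n^{1-o(1)}}$.

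\paragraph{Motivation.}
For $\theta=1/2$, the number $1-2E$ is the total variation distance between two product measures. That distance is now known up to universal constants through explicit expressions \citep{Smirnov,AKVZ}. These say little about $E$ when $E$ is small, which is the case of interest for a good committee. It is natural to hope for a similar expression for $E$ itself. Our results rule out a short monotone one.

\paragraph{Definitions.}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ denote minimum and maximum. The \emph{error rates} of expert $i$ are $\bar\psi_i$ and $\bar\eta_i$. Negating an expert's vote does not change $E$, so we assume $\psi_i+\eta_i\ge1$ throughout. Let $\cC_n(W)$ be the set of such committees whose error rates are all at least $e^{-W}$. Let $\cS_n(W)\subset\cC_n(W)$ consist of the \emph{symmetric} ones, with $\psi=\eta=p$. A symmetric expert has \emph{weight} $w_i=\log(p_i/\bar p_i)\ge0$.

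A \emph{monotone program} of \emph{size} $s$ is a sequence $F_1,\dots,F_s$ of real functions of the committee, called \emph{lines}. Each line $F_j$ is either an \emph{input line} $f_j(\bar\psi_i,\bar\eta_i)$ for a single $i$, or has the form $f_j(F_a,F_b)$ with $a,b<j$. The function $f_j$ is nondecreasing in each argument and otherwise arbitrary. The output is $F=F_s$. The program is a \emph{formula} if every line feeds at most one later line.

We say that $F$ has \emph{gap} $g$ on a class of committees if
\[
E\le F\le e^gE
\]
on the whole class. Lower bounds on $E$ fit this definition after the last line is rescaled. The program may depend on $n,\theta,W$ and $g$ in any way. We always take $W\ge g\ge1$ and put
\[
\rho=W/g .
\]
With $\varepsilon=e^{-W}$, gap $g$ means a ratio of at most $(1/\varepsilon)^{1/\rho}$.

\begin{remark}
Some restriction on the $f_j$ is necessary. Without one, a program of size $O(n)$ could interleave the digits of all the parameters into one real number and read $E$ off it in the last line.
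\end{remark}

\section{Background and related work}

Put $\pi_i=(\psi_i+\eta_i)/2$, $\gamma_i=\log(\pi_i/\bar\pi_i)$ and $B=\prod_i2\sqrt{\pi_i\bar\pi_i}$. Theorems 2 and 3 of \citet{KA} state that
\begin{equation}\label{eq:KA}
(\theta\wedge\bar\theta)\,B\,e^{-\nrm{\gamma}_1/2}\;\le\;E\;\le\;\sqrt{\theta\bar\theta}\,B,
\end{equation}
and their Theorem 4 replaces $\nrm\gamma_1$ by $\nrm w_2$ for symmetric experts. For $\theta=1/2$ this gives gap $nW/2$ on $\cC_n(W)$ and gap $\sqrt n\,W/2$ on $\cS_n(W)$. Since $\pi_i\bar\pi_i$, $-\gamma_i$ and $-w_i^2$ are nondecreasing in the error rates, all three bounds are monotone formulas of size $O(n)$. So are the earlier bounds for symmetric experts of \citet{BK}, \citet{Gao} and \citet{Manino}.

\citet{ZL} estimate $E$ for $\theta=1/2$ up to constants, but the constants depend on a bound on the log-odds. For symmetric experts and $\theta=1/2$, \citet{Ktens} shows that $1-2E$ is within a constant factor of $1\wedge\nrm{p-\bar p}_2$. He also shows that in general the marginal distances determine total variation only up to a factor of order $\sqrt n$. That obstruction is a lack of information, whereas our programs see every parameter. Computing total variation between products exactly is $\#$P-hard \citep{BGM23}, which does not by itself limit approximation.

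On Boolean inputs, monotone programs are the monotone real circuits of \citet{Pudlak} and \citet{HC}. \citet{CKR} used robust sunflowers to prove a bound of $2^{\Omega(\sqrt n/\log n)}$ for monotone Boolean circuits; see \citet{Sheshadri} for recent progress. Our Lemma~\ref{lem:sunflower} combines their use of sunflowers with the bottleneck counting of \citeauthor{HC} and a deletion step in the spirit of \citet{GGKS}.

Our proofs pass through Subset Sum. For numbers of size $T$, \citet{ABHS} showed that time $T^{1-\delta}\mathrm{poly}(n)$ would refute the Strong Exponential Time Hypothesis (SETH). Unconditional knapsack bounds are known for restricted forms of dynamic programming \citep{ABBIMP,Jukna}. The proof of Theorem~\ref{thm:lb} gives an unconditional bound $T^{1-\delta}$ for monotone real circuits, of which we know no earlier proof.

\section{Main results}

We first show that the gap in \eqref{eq:KA} can be reduced at a cost nearly linear in $\rho$.

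\begin{theorem}\label{thm:ub}
For all $n\ge1$, $\theta\in(0,1)$ and $W\ge g\ge1$, some monotone program of size
\[
O\!\left(n^5\rho\log^2(2n\rho)\right)
\]
has gap $g$ on $\cC_n(W)$. Its input lines are constants and step functions. Its other lines are sums, minima, maxima and multiplications by positive constants.
\end{theorem}

Our main result is that the exponent of $\rho$ is optimal, whatever monotone operations are allowed.

\begin{theorem}\label{thm:lb}
For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $\theta=1/2$, $g\ge1$ and
\[
n^{1/c}\le\rho\le2^{n^c},
\]
then every monotone program with gap $g$ on $\cS_n(W)$ has size at least $\rho^{1-\delta}$.
\end{theorem}

Thus, for $\theta=1/2$, $\rho=n^{\omega(1)}$ and $\log\rho=n^{o(1)}$, the least size is $\rho^{1\pm o(1)}$ on both $\cC_n(W)$ and $\cS_n(W)$. Also, for large $W$, monotone programs of polynomial size can shrink the gaps $nW/2$ and $\sqrt n\,W/2$ only by a factor polynomial in $n$.

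The reason is that, for accurate symmetric experts, $\log(1/E)$ is essentially the weight of the heavier side in the most even split of the committee. Slightly improving some experts forbids them to join that side, so an estimate of $E$ reveals whether the others can solve a given Subset Sum instance. We build an instance whose solutions form an error-correcting code. To obtain the exponent $1$, the numbers in the instance must be hardly larger than the number of codewords. We achieve this by testing membership in a code of dimension $d$ with only $d+1$ equations.

The next two theorems apply to every monotone program whose gap is $o(W)$ as $W\to\infty$. This includes any whose ratio to $E$ is bounded in terms of $n$ alone.

\begin{theorem}\label{thm:program}
If $\theta=1/2$, $g\ge1$, $\rho\ge n^n$ and $n$ is sufficiently large, then every monotone program with gap $g$ on $\cS_n(W)$ has size $2^{\Omega(\sqrt n/\log n)}$.
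\end{theorem}

\begin{theorem}\label{thm:formula}
With the hypotheses of Theorem~\ref{thm:program}, every monotone formula with gap $g$ on $\cS_n(W)$ has size $2^{\Omega(n/\log^2n)}$.
\end{theorem}

Both follow by placing known hard functions inside a committee: the polynomial function of \citet{Andreev} for the first, and the function of \citet{GP} for the second.

\paragraph{Tightness and scope.}
Write $w(S)=\sum_{i\in S}w_i$. For symmetric experts and $\theta=1/2$, formula \eqref{eq:E} reads
\begin{equation}\label{eq:symm}
E=\Big(\prod_{i=1}^np_i\Big)\cdot\frac12\sum_{S\subseteq[n]}e^{-(w(S)\vee w(S^c))}.
\end{equation}
Dropping the product leaves a monotone formula of size $O(n2^n)$ that is within a factor $2^n$ of $E$ for every $W$. Hence, for $g\ge n$, Theorem~\ref{thm:formula} is optimal up to the factor $\log^2n$ in the exponent. For programs, the true exponent between $\sqrt n/\log n$ and $n$ remains open. The hard committees contain extremely accurate experts, and Theorem~\ref{thm:ub} shows that they must.

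The lower bounds survive some departures from the hypotheses. Suppose that $F$ is monotone, that $K$ is any function with values in $[e^{-h},e^h]$, and that $KF$ has gap $g$. Then $e^hF$ has gap $g+2h$. So a non-monotone prefactor can save at most $2h$. Likewise, a prior $\theta\ne1/2$ changes the gap by at most $|\log(\theta/\bar\theta)|$.

Next, consider a program of size $s$ built from the $p_i$, the $\bar p_i$ and positive constants by $+$, $\times$, $\wedge$, $\vee$ and square roots, as \eqref{eq:E} is. Replacing each $p_i$ by $1$ makes it monotone and changes its value by a factor of at most $2^{2^s}$, which does not depend on $W$. If its gap is $o(W)$, it therefore obeys the bound of Theorem~\ref{thm:program}, and that of Theorem~\ref{thm:formula} if it is a formula.

\paragraph{Algorithmic aspects.}
\citet{BGM25} give a polynomial-time approximation scheme for the overlap of two product measures. This is consistent with our bounds, since an error rate near $e^{-W}$ takes $\Omega(W)$ bits to write as a fraction. We prove no unconditional bound for general algorithms, but there is a conditional one. The reduction in Lemma~\ref{lem:embed} applies to any Subset Sum instance. So computing $\log E$ to within $1$, from integer weights at most $W$, in time $W^{1-\delta}\mathrm{poly}(n)$ would refute SETH by \citet{ABHS}.

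\section{Proofs}

\subsection{Proof of Theorem \ref{thm:ub}}

For $\alpha,\beta\ge0$, let $H_i(\alpha,\beta)$ be the sum \eqref{eq:E} for the first $i$ experts, with $\alpha,\beta$ in place of $\theta,\bar\theta$. Thus $H_0(\alpha,\beta)=\alpha\wedge\beta$ and $E=H_n(\theta,\bar\theta)$. Each $H_i$ is nondecreasing, concave and homogeneous of degree one, and hence superadditive.

\emph{A monotone recursion.}
Fix $i,\alpha,\beta$ and abbreviate $H=H_{i-1}$, $\psi=\psi_i$, $\eta=\eta_i$. Then $H_i(\alpha,\beta)=\phi(\psi,\eta)$, where
\[
\phi(x,y)=H(\alpha x,\beta\bar y)+H(\alpha\bar x,\beta y).
\]
The separate terms are not monotone in the error rates, so we use instead
\[
G(x,y)=H\big(\alpha x,\beta(\bar\eta\vee\bar y)\big)+H\big(\alpha(\bar\psi\vee\bar x),\beta y\big).
\]
Let $\Gamma$ be the set of pairs $(x,y)$ of multiples of $1/(4n)$ in $[e^{-W},1]$ with $x+y\ge1$. We claim that
\begin{equation}\label{eq:rec}
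H_i(\alpha,\beta)\le\min_{(x,y)\in\Gamma}G(x,y)\le\Big(1+\frac1{2n}\Big)H_i(\alpha,\beta).
\end{equation}

The function $\phi$ is concave on $[0,1]^2$. By superadditivity, it attains its maximum $H(\alpha,\beta)$ at every point of the line $x+y=1$. It is therefore nonincreasing in each variable on the triangle $x+y\ge1$. For $(x,y)\in\Gamma$, monotonicity of $H$ shows that $G(x,y)$ is at least the value of $\phi$ at any point of the rectangle $[x\wedge\psi,x]\times[y\wedge\eta,y]$. If the lower corner of this rectangle is in the triangle, the value there is at least $\phi(\psi,\eta)$. Otherwise the rectangle meets the line on which $\phi$ is maximal. This proves the first inequality.

For the second, round $\psi,\eta$ up to multiples $x,y$ of $1/(4n)$. Then $(x,y)\in\Gamma$, since $\psi\ge\bar\eta\ge e^{-W}$ and $\eta\ge\bar\psi\ge e^{-W}$. The first term of $G(x,y)$ is
\[
H(\alpha x,\beta\bar\eta)\le\frac x\psi H(\alpha\psi,\beta\bar\eta)
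\le H(\alpha\psi,\beta\bar\eta)+\frac1{4n}H(\alpha,\beta\bar\eta/\psi).
\]
Since $\bar\eta/\psi\le1\le\eta/\bar\psi$, we have
\[
H(\alpha,\beta\bar\eta/\psi)\le\psi H(\alpha,\beta\bar\eta/\psi)+\bar\psi H(\alpha,\beta\eta/\bar\psi)=\phi(\psi,\eta).
\]
The second term of $G$ is treated symmetrically, and \eqref{eq:rec} follows.

\emph{Discretization.}
Put $\lambda=e^{-g/(2n)}$ and $\Delta=\lceil2n\rho\rceil$. Round the four multipliers $x$, $\bar\eta\vee\bar y$, $\bar\psi\vee\bar x$, $y$ up to integer powers $\lambda^{a},\lambda^{u},\lambda^{v},\lambda^{b}$ respectively. The exponents lie in $\{0,\dots,\Delta\}$. For fixed $(x,y)$, the exponents $a,b$ are constants, while $u,v$ are nonincreasing in the error rates of expert $i$. Rounding increases $G$ by a factor of at most $1/\lambda$. As $g\ge1$, the rounded minimum in \eqref{eq:rec} lies between $H_i$ and $e^{g/n}H_i$.

Stage $i$ of the program computes, for all integers $|j|\le(n-i)\Delta$, a number between $1$ and $e^{ig/n}$ times $H_i(\theta\lambda^j,\bar\theta)$. Stage $0$ consists of constants, and stage $n$ is the output. To pass from stage $i-1$ to stage $i$, put $R=(n-i+1)\Delta$ and
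\[
z_l=H(\theta\lambda^l,\bar\theta),\qquad z'_l=H(\theta,\bar\theta\lambda^l)=\lambda^lz_{-l},\qquad |l|\le R.
\]
Both sequences are nonincreasing, lie in $[0,1]$, and are known from stage $i-1$ up to the factor $e^{(i-1)g/n}$. At $(\alpha,\beta)=(\theta\lambda^j,\bar\theta)$, the rounded value of $G(x,y)$ is
\[
\lambda^{j+a}z'_{u-j-a}+\lambda^bz_{v+j-b},
\]
and both indices lie in $[-R,R]$. It remains to shift a sequence monotonically by an amount that depends on the input.

\emph{Shifting.}
Append to $z_{-R},\dots,z_R$ the $\Delta$ input lines $e^g\pred{v<k}$, $k\in[\Delta]$, and sort the list in nonincreasing order. Exactly $\Delta-v$ appended entries equal $e^g$, and the others vanish. So position $\Delta+R+1+l$ holds $z_{l+v}$ whenever $|l+v|\le R$. If we sort the approximations instead, which are at most $e^g$, this position holds $z_{l+v}$ up to the same factor, because order statistics are monotone and homogeneous. The sequence $z'$ is handled in the same way.

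The sorting network of \citet{Batcher} uses $O(n\Delta\log^2(n\Delta))$ minima and maxima here. We need two networks for each of $n$ stages and at most $16n^2$ pairs $(x,y)$, and they dominate the size. Since $\Delta=O(n\rho)$, the theorem follows.
\qed

\subsection{Proof of Theorem \ref{thm:lb}}

From now on $\theta=1/2$. A monotone program \emph{on subsets} $U$ of a ground set is defined as before, except that each input line is a nondecreasing function of one bit $\pred{i\in U}$. It \emph{detects} a family $\cA$ of sets if $F(U)>F(U')$ whenever $U$ contains a member of $\cA$ and $U'$ contains none.

A \emph{selection system} consists of $N$ items, partitioned into $K$ groups, and a vector $c_i\in\Z^D$ for each item, with $|c_{il}|\le R_l$ for given integers $R_1,\dots,R_D$. A \emph{solution} is a set of items, one from each group, whose vectors sum to zero. We consider only systems that have a solution, and put
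\[
\vol=2^K\prod_{l=1}^D(2KR_l+1).
\]

\begin{lemma}\label{lem:embed}
Suppose that a selection system satisfies $N+2\le n$ and $18n^4\,\vol\le\rho$. Then a monotone program with gap $g$ on $\cS_n(W)$ becomes, after a change of its input lines only, a monotone program that detects the solutions.
\end{lemma}

\begin{proof}
Let $M(w)=\min_S\,(w(S)\vee w(S^c))$. The minimum is attained by at least two sets $S$, and $p_i\ge1/2$, so \eqref{eq:symm} gives
\begin{equation}\label{eq:makespan}
2^{-n}e^{-M(w)}\le E\le2^ne^{-M(w)}.
\end{equation}

By Lemma~\ref{lem:merge} below, there are positive integers $a_1,\dots,a_N$ with sum $T\le2N^2\,\vol$, and a target $0<t\le T$, such that the solutions are the sets $A$ with $\sum_{i\in A}a_i=t$. As in the usual reduction to Partition, add the numbers $a_{N+1}=2T-t$ and $a_{N+2}=T+t$. The total is now $4T$. A split into two sides of sum $2T$ must separate the new numbers, and the items on the side of $a_{N+1}$ then form a solution. Every solution arises in this way.

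For $U\subseteq[N]$, define $v\in\Z^n$ by
\[
v_i=(N+1)a_i+\pred{i\notin U}\quad(i\le N),\qquad
v_{N+1}=(N+1)a_{N+1}+N,\qquad v_{N+2}=(N+1)a_{N+2},
\]
and $v_i=0$ for $i>N+2$. Put $M_0=2(N+1)T+N$. A split that is uneven for $a$ has a side of $v$-weight at least $(N+1)(2T+1)=M_0+1$. In the even split given by a solution $A$, the side of expert $N+1$ has $v$-weight $M_0+|A\setminus U|$, and the other side has at most $M_0$. Hence $M(v)=M_0$ if $U$ contains a solution, and $M(v)\ge M_0+1$ otherwise.

Take the symmetric committee with weights $w=\tau v$, where $\tau=g+2n\le3ng$. It lies in $\cS_n(W)$, because $v_i\le M_0$ and so
\[
\log(1/\bar p_i)\le w_i+1\le\tau(M_0+1)\le9n^2gT\le W.
\]
Each $\bar p_i$ is constant or is a nondecreasing function of $\pred{i\in U}$. The given program thus becomes a monotone program on subsets. By \eqref{eq:makespan}, its output is at least $2^{-n}e^{-\tau M_0}$ when $U$ contains a solution. Otherwise its output is at most $e^g2^ne^{-\tau M_0-\tau}$, which is strictly smaller.
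\end{proof}

The next lemma uses the robust sunflower theorem of \citet{ALWZ}, in the form due to \citet{Rao} and stated by \citet{CKR}. A \emph{$\mu$-random set} contains each element independently with probability $\mu$.

\begin{quote}
There is an absolute constant $C$ such that the following holds for $\mu,\xi\in(0,1/2]$ and $j\ge1$. Every family of at least $(C\mu^{-1}\log(j/\xi))^j$ sets of size $j$ has a subfamily $\mathcal F$ of at least two sets, with intersection $Z$, such that a $\mu$-random set contains $S\setminus Z$ for some $S\in\mathcal F$ with probability at least $1-\xi$.
\end{quote}

Call $\cA$ an \emph{$(m,d,k)$-code} if it consists of $m^d$ sets of size $k$, and every set of size $j\le d$ lies in at most $m^{d-j}$ of them.

\begin{lemma}\label{lem:sunflower}
There is an absolute constant $C_0\ge1$ with the following property. Let $\cA$ be an $(m,d,k)$-code on a ground set of size at most $n$, where $d\ge2$ and $2\le m\le n$. Let $\mu\in(0,1/2]$ and $L=C_0\mu^{-1}d\log n$. If $m^d\mu^k\le1/2$ and $m\ge4L$, then the size $s$ of any monotone program detecting $\cA$ satisfies
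\[
s\ge\Big(\frac m{L^2}\Big)^d\qquad\text{and}\qquad s\ge\frac12\Big(\frac mL\Big)^{d/2}.
\]
\end{lemma}

\begin{proof}
We may assume $s\le m^d$. Measure families of sets by the law of a $\mu$-random set. Let $\cU$ start as the family of sets containing no member of $\cA$; its measure is at least $1/2$. For a line $G$, a member $A\in\cA$ and a set $Z$ with $|Z|<2d$, consider
\begin{equation}\label{eq:event}
\{U\in\cU:\ Z\subseteq U,\ G(U)<G(A)\}.
\end{equation}
As long as one of these families is nonempty and has measure at most $\xi=n^{-4d}/4$, delete it from $\cU$. There are at most $s\cdot m^d\cdot n^{2d}\le n^{4d}$ triples $(G,A,Z)$, and each is used at most once. So the final $\cU$ is nonempty, and each family \eqref{eq:event} is then either empty or of measure greater than $\xi$.

Say that $S\subseteq A$ \emph{certifies $A$ at $G$} if $G(U)\ge G(A)$ for all $U\in\cU$ containing $S$. The set $A$ always certifies itself. Let $r_G(A)$ be the least size of a certificate. Three facts follow from the definitions.
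\begin{enumerate}
\item[(i)] At an input line that reads element $i$, the set $A\cap\{i\}$ is a certificate, so $r_G(A)\le1$.
\item[(ii)] If $G=f(G',G'')$, the union of certificates at $G'$ and $G''$ is one at $G$. Hence $r_G(A)\le r_{G'}(A)+r_{G''}(A)$.
\item[(iii)] At the output $F$ we have $r_F(A)\ge1$, since $\cU$ is nonempty and $F$ detects $\cA$.
\end{enumerate}

We claim that for every line $G$ and $1\le j\le2d$,
\begin{equation}\label{eq:count}
\frac{|\{A\in\cA:r_G(A)=j\}|}{|\cA|}\le\frac{L^j}{m^{j\wedge d}}.
\end{equation}
Choose a smallest certificate for each $A$ counted on the left. A set of size $j$ lies in at most a fraction $m^{-(j\wedge d)}$ of the members of $\cA$. So it suffices to show that fewer than $L^j$ distinct sets were chosen.

Suppose otherwise. For large $C_0$ we have $L\ge C\mu^{-1}\log(2d/\xi)$, so the chosen sets include a subfamily $\mathcal F$ as in the sunflower theorem. Its intersection $Z$ has size less than $j$. For each $S\in\mathcal F$, fix a member $A_S$ for which $S$ was chosen, and let $A^*$ minimize $G$ among the $A_S$. Every $U\in\cU$ that contains some $S\in\mathcal F$ satisfies $G(U)\ge G(A_S)\ge G(A^*)$. Hence the family \eqref{eq:event} for $(G,A^*,Z)$ has measure at most $\xi$, and is therefore empty. But then $Z\subseteq A^*$ certifies $A^*$, contradicting $r_G(A^*)=j$. This proves \eqref{eq:count}.

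Now let $1\le r<d$. By (iii) and \eqref{eq:count}, the fraction of members with $r_F(A)\le r$ is at most $\sum_{j\ge1}4^{-j}=1/3$. For any other member, consider the first line $G$ with $r_G(A)>r$. By (i) and (ii), $r_G(A)\le2r$. Summing \eqref{eq:count} over all lines gives
\[
\frac23\le s\sum_{j=r+1}^{2r}\frac{L^j}{m^{j\wedge d}}.
\]
For $r=d-1$ the sum is at most $2L^{2d-2}m^{-d}$, and $L\ge2$ yields the first bound. For $r=\lfloor d/2\rfloor$ it is at most $\frac43(L/m)^{d/2}$, which yields the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Fix an integer $h\ge10\vee(8/\delta)$ and let $c=1/h^2$. Write $\rho=n^x$, so that $h^2\le x\le n^{1/h^2}$. Put
\[
d=\lfloor(1-2/h)x\rfloor,\qquad k=hd,\qquad b=5k,\qquad m=\lfloor n/b^4\rfloor.
\]
For $n$ large in terms of $h$, the bound $b\le5hn^{1/h^2}$ gives
\begin{equation}\label{eq:params}
n^{1-1/h}\le m\le n,\qquad 2^{5h}b^3\le n^{1/h}.
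\end{equation}
Also $d\ge(1-3/h)x\ge2$.

\emph{The system.}
Let $V$ be the matrix of Lemma~\ref{lem:matrix}, with rows $v_1,\dots,v_{k+3d}$. Then $V^{\top}V=\Sigma$ is diagonal, with entries $\sigma_l\le b^5$. We form a selection system with $D=d+1$ and two kinds of groups:
\begin{itemize}
\item for each row $j$, items $(j,z)$ with $z\in\Z$ and $|z|\le2b^2m$, carrying the vectors $(zv_j,\ z^2)$;
\item for each column $l$, items indexed by $y\in[m]$, carrying the vectors $(-\sigma_lye_l,\ -\sigma_ly^2)$, where $e_l$ is the $l$th unit vector.
\end{itemize}
One item from each group amounts to a pair of vectors $z\in\Z^{k+3d}$ and $u\in[m]^d$. The pair is a solution exactly when
\[
V^{\top}z=\Sigma u\qquad\text{and}\qquad\nrm z_2^2=u^{\top}\Sigma u.
\]
These equations imply
\[
\nrm{z-Vu}_2^2=\nrm z_2^2-2u^{\top}V^{\top}z+u^{\top}\Sigma u=0.
\]
(The use of one sum of squares to force many equalities goes back to \citet{Behrend}.) Conversely, for each $u\in[m]^d$ the vector $z=Vu$ is in the allowed range and satisfies the equations. So the solutions are exactly the pairs $(Vu,u)$.

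There are $K=k+4d\le b$ groups and $N\le5b^3m$ items, so $N+2\le b^4m\le n$. We may take $R_l=b^5m$ for $l\le d$ and $R_{d+1}=b^5m^2$. By \eqref{eq:params},
\[
\vol\le2^b(b^7m)^{d+2}\le(2^{5h}b^3n)^{d+2}\le n^{(1+1/h)(d+2)}.
\]
Therefore
\[
18n^4\,\vol\le n^{(1+1/h)d+8}\le n^{x-x/h+8}\le\rho.
\]
By Lemma~\ref{lem:embed}, a program of size $s$ with gap $g$ yields one of size $s$ that detects the solutions.

\emph{The code.}
Fix all items outside the first $k$ row groups to be in $U$. The restricted program detects the family of sets
\[
A_u=\{(j,\langle v_j,u\rangle):j\in[k]\},\qquad u\in[m]^d.
\]
Any $j\le d$ of the first $k$ rows are linearly independent. Once their inner products with $u$ are prescribed, some $d-j$ coordinates of $u$ determine the rest. Hence the $A_u$ form an $(m,d,k)$-code.

Apply Lemma~\ref{lem:sunflower} with $\mu=\frac12m^{-1/h}$, for which $m^d\mu^k=2^{-k}\le1/2$. For large $n$,
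\[
L=2C_0m^{1/h}d\log n\le n^{2/h}\le m/4.
\]
We conclude that
\[
s\ge(m/L^2)^d\ge n^{(1-5/h)(1-3/h)x}\ge\rho^{1-8/h}\ge\rho^{1-\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:program}}

Choose a prime $q\in[\sqrt n/4,\sqrt n/2]$. Let $d=\lfloor c_1q/\log q\rfloor$, where $c_1=1/(24C_0)$. The graphs of the polynomials of degree less than $d$ over $\mathbb F_q$ form a $(q,d,q)$-code $\cA$ on the ground set $\mathbb F_q^2$. Their value tables form a linear space, cut out by $q-d$ equations that we write as $\sum_{j\in\mathbb F_q}z_jh_j=0$ with $h_j\in\mathbb F_q^{q-d}$.

For each $j\in\mathbb F_q$, make a group of items $(j,z)$, $z\in\mathbb F_q$. Item $(j,z)$ carries the vector $zh_j$, with its entries represented in $\{0,\dots,q-1\}$. For each $l\in[q-d]$, add an auxiliary group with the vectors $-qye_l$ for $y=0,\dots,q-1$. A choice from the first $q$ groups has coordinate sums in $[0,q^2)$. It extends to a solution exactly when all these sums are divisible by $q$, that is, when it belongs to $\cA$.

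The system has $N\le2q^2\le n-2$ and $\vol\le4^q(4q^3+1)^q=2^{O(\sqrt n\log n)}$. Since $\rho\ge n^n$, Lemma~\ref{lem:embed} applies. Fixing the auxiliary items to be in $U$ gives a program of size $s$ that detects $\cA$.

Take $\mu=1/2$ in Lemma~\ref{lem:sunflower}. For large $n$ we have $q^d2^{-q}\le1/2$ and $\log n\le3\log q$, whence $L\le6C_0c_1q=q/4$. The second bound of the lemma gives $s\ge2^{d-1}=2^{\Omega(\sqrt n/\log n)}$.
\qed

\subsection{Proof of Theorem \ref{thm:formula}}

We use two results on randomized communication. First, two parties holding $n$-bit integers can compare them, with error at most $n^{-2}$, by exchanging $O(\log n)$ bits \citep{Nisan}. The second is the bound of \citet{GP} for lifted Tseitin formulas.

\begin{quote}
There are finite sets $I,J$ and a map $\chi:I\times J\to\{0,1\}$ with the following property. For every large $\nu$, there is a graph of bounded degree on at most $\nu$ vertices, with vertex labels $\ell(v)\in\{0,1\}$ of odd sum, for which this task needs $\Omega(\nu/\log\nu)$ bits of bounded-error randomized communication. Alice holds a symbol $x_e\in I$ and Bob a symbol $y_e\in J$ for each edge $e$. They must find a vertex $v$ that violates
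\begin{equation}\label{eq:parity}
\sum_{e\ni v}\chi(x_e,y_e)\equiv\ell(v)\pmod2 .
\end{equation}
\end{quote}
Such a vertex exists, because the left sides add up to an even number.

Identify $I$ with $\{1,\dots,|I|\}$ and orient the edges. Make one group for each vertex $v$, whose items $(v,\alpha)$ are the assignments $\alpha$ of symbols in $I$ to the edges at $v$. The vectors have one coordinate per edge. That of $(v,\alpha)$ has entry $\alpha_e$ at an edge $e$ leaving $v$, entry $-\alpha_e$ at an edge entering $v$, and zeros elsewhere. The solutions are then the sets $A_x$ consisting of the restrictions of one global assignment $x$.

Take $\nu=\lfloor c_2n\rfloor$ for a small constant $c_2>0$. Then $N\le n-2$, both $K$ and $D$ are at most $n/2$, and $2K|I|+1\le n$. So $\vol\le(2n)^{n/2}$, and Lemma~\ref{lem:embed} turns the given formula into a formula $F$ of the same size $s$ that detects the solutions. We may assume $s\le2^n$.

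Alice forms $A_x$. Bob forms the set $U_y$ of items $(v,\alpha)$ for which \eqref{eq:parity} holds with $\alpha$ in place of $x$. This set contains no solution, so $F(A_x)>F(U_y)$. Any item of $A_x\setminus U_y$ names a violated vertex.

The parties find such an item by the game of \citet{Krajicek}. Call a line $G$ \emph{good} if $G(A_x)>G(U_y)$. The output is good. By monotonicity, a good line that is not an input line has a good argument, and a good input line reads an item of $A_x\setminus U_y$.

View the formula as a tree. The parties maintain a subtree with a good root, from which only branches with non-good roots have been removed. While it has $t\ge2$ nodes, they choose a branch holding between $t/4$ and $3t/4$ of them; such a branch is found by descending to the larger child. They test whether its root is good. If so they keep only this branch, and if not they remove it. After $O(\log s)$ tests, one good node remains. It has no good argument, so it is an input line.

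Each line takes at most $2^N\le2^n$ values, and both parties know their list. A test is therefore a comparison of two $n$-bit ranks. The protocol uses $O(\log s\cdot\log n)$ bits and errs with probability $O(1/n)$. Hence $\log s\cdot\log n=\Omega(n/\log n)$.
\qed

\subsection{Auxiliary Lemmata}

\begin{lemma}\label{lem:merge}
For every selection system there are positive integers $a_1,\dots,a_N,t$ with $\sum_ia_i\le2N^2\,\vol$, such that a set $A$ of items is a solution if and only if $\sum_{i\in A}a_i=t$.
\end{lemma}

\begin{proof}
Number the groups $0,\dots,K-1$. We write integers with $D$ low digits, in bases $2KR_l+1$, and one unbounded top digit. For an item $i$ in group $j$, let $b_i$ have low digits $c_{il}+R_l$ and top digit $2^j$. Let $t'$ have low digits $KR_l$ and top digit $2^K-1$. All these integers lie in $[0,\vol)$. Put
\[
a_i=N\,\vol+b_i,\qquad t=KN\,\vol+t'.
\]
Since $\sum_ib_i<N\,\vol$, the equation $\sum_{i\in A}a_i=t$ holds exactly when $|A|=K$ and $\sum_{i\in A}b_i=t'$.

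Adding $K$ of the $b_i$ causes no carries. So the last equation says that $\sum_{i\in A}c_i=0$ and that the $K$ top digits add up to $2^K-1$. This number is not a sum of fewer than $K$ powers of two. The top digits therefore have this sum exactly when they are distinct, that is, when $A$ meets each group once.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $k\ge d\ge2$ and $b=5k$. There is an integer matrix $V$ with $k+3d$ rows and $d$ pairwise orthogonal columns, in which any $d$ of the first $k$ rows are linearly independent. Its entries are at most $b^2$ in absolute value, and each row has $\ell_1$ norm at most $2b^2$.
\end{lemma}

\begin{proof}
Take a prime $q\in[k,2k]$. For $j\in[k]$, let row $j$ be $(1,j,\dots,j^{d-1})$, reduced modulo $q$ into $\{0,\dots,q-1\}$. The determinant of any $d$ of these rows is congruent to a Vandermonde determinant that is nonzero modulo $q$. Hence it is a nonzero integer.

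For $l=1,\dots,d$ in turn, append three rows. They vanish in the columns before $l$, and have the entries $1,b,b^2$ in column $l$. Their entries in each column $l'>l$ are chosen as follows. By induction, all existing entries of columns $l$ and $l'$ are less than $b$ in absolute value. The current inner product $P$ of these columns thus satisfies
\[
|P|\le(k+3d)b^2<b^3.
\]
Write $-P=t_0+t_1b+t_2b^2$ with integers $|t_i|<b$, and put $t_0,t_1,t_2$ in column $l'$. This makes columns $l$ and $l'$ orthogonal. They stay so, because all later rows vanish in column $l$. Each row has $\ell_1$ norm at most $b^2+db\le2b^2$.
\end{proof}

\end{document}
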